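# Factorized inference is optimal below $n\log n$ bits of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error that a streaming algorithm with limited memory can attain when $n$ independent hidden variables, or Markov chains, are observed through a random stream of $\Theta(n)$ local likelihood factors. With $o(n\log n)$ bits and one pass, no algorithm is asymptotically more accurate than the fully factorized filter, which keeps one marginal per variable. With any fixed number $p$ of passes, no algorithm is more accurate than $p$ sweeps of belief propagation. Both benchmarks can be approached with $O(n)$ bits, and there are models in which both are beaten with $O(n\log n)$ bits. Nothing is assumed about mixing, signal strength or running time. The main step is an entropy inequality for short descriptions of a block of observations. We apply the results to skill rating, parity checks and community detection.

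## 1. Introduction

In a factorial hidden Markov model (Ghahramani and Jordan, 1997), many independent chains are observed together. The observations couple the chains, and the posterior soon becomes too large to store. The usual response, known as the Boyen–Koller filter or assumed density filtering, is to replace the posterior by the product of its marginals after every update (Boyen and Koller, 1998; Opper, 1998). It underlies skill rating systems such as TrueSkill (Herbrich et al., 2006; Duffield et al., 2023). Revisiting the data turns it into belief propagation (Minka, 2001; Murphy and Weiss, 2001).

Factorization discards information, and the loss need not vanish as the dimension grows. This paper asks whether some other use of the same memory would lose less. An algorithm might keep selected observations, a few strong correlations, or a sketch with no probabilistic meaning.

Existing optimality results restrict the form of the algorithm. For dense models, Manoel et al. (2017) seek streaming procedures that carry $O(n)$ numbers between steps, and find the best one among those that retain marginals. Wu et al. (2021) prove limits for streaming community detection by local algorithms. Celentano et al. (2020) show that message passing is optimal among first-order methods.

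Lower bounds for arbitrary algorithms have a different character. For dense observations, such as parities (Raz, 2016) and Gaussian regression (Sharan et al., 2019; OpenAI, 2026), they bound the order of the sample size. For random observations of bounded arity, one pass requires $\Omega(n)$ bits to detect certain planted assignments (Kapralov and Krachun, 2019; Chou et al., 2022), and smaller polynomial bounds hold for several passes (Fei et al., 2025). These results do not constrain an algorithm with room for $n$ marginals. Bounds of order $n\log n$ are known for exact graph problems on worst-case streams (Sun and Woodruff, 2015), but they do not concern statistical error. To our knowledge, the optimal error under a memory constraint has remained open for models with local observations.

### 1.1 Setting and Contributions

We consider streams in which each observation involves $k$ randomly chosen variables. Storing the stream takes $\Theta(n\log n)$ bits, nearly all of which record which variables were observed together. We show that an algorithm with a vanishing fraction of this memory can do no better than pass messages between variables at the moment it sees them together. This gives:

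1. the exact optimal risk for one pass, attained by the factorized filter, and a lower bound that is uniform in time (Theorem 2);
2. the exact optimal risk for $p$ passes, attained by $p$ sweeps of belief propagation (Theorem 3).

The optimal limiting risk is therefore the same for every memory size between $\omega(n)$ and $o(n\log n)$. One consequence is that weak recovery in the sparse symmetric stochastic block model needs $\Omega(n\log n)$ bits, for every fixed signal strength and number of passes.

The new ingredient is Proposition 1. Its proof combines posterior replicas, a device from statistical physics, with a count of labelled matchings related to those behind the entropy inequalities of Bowen (2010) and Backhausz and Szegedy (2018). We also use the division of a stream into sparse blocks (Kapralov et al., 2015), colour refinement (Weisfeiler and Leman, 1968), and the comparison of internal and external information in a protocol (Barak et al., 2010).

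Section 2 defines the model and the class of algorithms. Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. The proofs are in Appendix A.

## 2. Factorial models and streaming inference

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. Limits are taken as $n\to\infty$ with the model parameters fixed.

### 2.1 Factorial models with random local observations

Let $V=\{1,\dots,n\}$. The trajectories $X^v=(X^v_0,\dots,X^v_T)$, $v\in V$, are i.i.d. Markov chains with kernel $P$ on a standard Borel space $\mathbb X$. Static problems correspond to $T=1$ and $X_1=X_0$. Each variable has finite-valued side information $Y^v_0$, obtained independently from $X_0^v$ through a fixed, possibly uninformative, channel. Let $\mu$ be the law of $(X^v,Y_0^v)$, and let $\mu(\cdot\mid y_0)$ be the conditional law of the trajectory.

Fix $k\ge2$, a finite set $\mathbb Y$ and a bounded measurable function $g:\mathbb X^k\times\mathbb Y\to[0,\infty)$. An observation, or *factor*, consists of a time $u\in(0,T]$, a *scope* $i=(i_1,\dots,i_k)$ of distinct variables, and an outcome $y\in\mathbb Y$. Given $(X,Y_0)$, the factors form a Poisson process with intensity

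$$
n^{1-k}\,g\big(X^{i_1}_{\lceil u\rceil},\dots,X^{i_k}_{\lceil u\rceil},y\big)\,du. \tag{1}
$$

We assume that the rate at which a variable is observed does not depend on its own state. That is, for some $\alpha>0$,

$$
\sum_{y\in\mathbb Y}\mathbb E\big[g(X^1_t,\dots,X^k_t,y)\mid X^l_t\big]=\alpha\quad\text{a.s.},\qquad 1\le t\le T,\quad 1\le l\le k. \tag{2}
$$

This holds whenever scopes are uniform and $g/\alpha$ is an emission distribution. It also holds for block models with equal expected degrees.

### 2.2 Streaming algorithms

A *$p$-pass algorithm with $B$ bits* has a state in $\{0,1\}^B$. It reads the items $(\lceil u\rceil,i,y)$ in increasing order of $u$, $p$ times over. Each new state is an arbitrary measurable function of the old state, the item, the pass number, $Y_0$ and an independent random seed. Neither $Y_0$ nor the seed counts towards memory.

At the end the algorithm chooses actions $a^v$, $v\in V$, from a finite set, using its state, $Y_0$ and the seed. For a measurable loss $\ell$ with values in $[0,1]$, its risk is

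$$
\frac1n\sum_{v\in V}\mathbb E\,\ell(X^v,a^v).
$$

In our lower bounds the actions may also depend on a *hint*, which is any random variable taking $e^{o(n)}$ values. This covers losses measured up to a global symmetry, such as a relabelling of communities.

### 2.3 The limiting tree

Around a fixed variable, the factor graph converges to the following tree (Lemma 5). The root $o$ has marks $(x^o,y_0^o)\sim\mu$. For each position $l\le k$, every variable has child factors, in which it occupies position $l$, at the times of a rate-$\alpha$ Poisson process on $(0,T]$. A factor at time $u$ has $k-1$ new variables as children. Given the parent's trajectory $x^l$, their marks and the outcome have joint law

$$
\alpha^{-1}g\big(x^1_{\lceil u\rceil},\dots,x^k_{\lceil u\rceil},y\big)\prod_{j\ne l}\mu(dx^j,dy_0^j).
$$

Let $f=f_1,\dots,f_m$ be the factors on the path from a factor $f$ to the root. Call $f$ *visible in $p$ passes* if $u_{f_j}>u_{f_{j+1}}$ for at most $p-1$ indices $j$. Equivalently, the path can be followed in order during $p$ readings of the stream.

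Let $\mathcal T_p$ consist of the root, the visible factors and their variables, with all marks except the trajectories. The expected number of factors at depth $m$ is at most $(k^2\alpha T)^m$, and at most $p^m$ of the $m!$ orderings have fewer than $p$ descents. Hence $\mathcal T_p$ is almost surely finite.

Visibility depends only on the skeleton of the tree and its times. Given these, (2) shows that the remaining marks on a finite rooted subtree have law $\prod\mu\prod(g/\alpha)$. The posterior $\pi_p$ of $x^o$ given $\mathcal T_p$ is thus the root marginal of the measure proportional to

$$
\prod_{w\in\mathcal T_p}\mu(dx^w\mid y^w_0)\prod_{f\in\mathcal T_p}g\big(x^{i_f}_{\lceil u_f\rceil},y_f\big). \tag{3}
$$

Our benchmark is the corresponding Bayes risk,

$$
\rho_p:=\mathbb E\min_a\int\ell(x,a)\,\pi_p(dx).
$$

## 3. Optimal filtering and smoothing with limited memory

We first study what a short description can retain from one block of observations. The theorems follow by applying this to successive blocks of the stream.

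### 3.1 Compressing a block of observations

A finite list of pairs $(i,y)$ divides $V$ into connected components. A variable that lies in no scope is a component by itself. A *block* $D$ records the observations of each component in their order, but not how different components are interleaved. We number the variables of each component by first appearance.

A *colouring* is a map $c$ from $V$ to a countable set. The *shape* of a component is its list of observations, with variables replaced by their numbers, together with the colours of the numbered variables. The *refinement* of $c$ by $D$ is

$$
c^+(v):=(\text{shape of the component of }v,\ \text{number of }v\text{ in that component}).
$$

Thus $c^+(v)$ determines $c(v)$ and describes the observations near $v$ without naming the other variables involved. If colours are read as beliefs, it records the inputs to a localized and factorized Bayes update of the kind used by Rimella and Whiteley (2022), with the component serving as the neighbourhood.

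**Proposition 1.** *Let $\xi\in\{1,\dots,L\}^V$, a colouring $c$ and a block $D$ have a joint law that is invariant under permutations of $V$. Let $W$ be any discrete random variable on the same probability space. For every finite set $\mathcal C$ of colours and every integer $J\ge1$,*

$$
\begin{aligned}
I(\xi;W\mid c^+)\le{}&(|\mathcal C|+1)\,I(\xi;W\mid c,D)+\frac{H(W)+|\mathcal C|L^J\log(n+1)}{J}\\
&+\log L\cdot\mathbb E\,\#\{v:c^+(v)\notin\mathcal C\}.
\end{aligned}\tag{4}
$$

See Appendix A.1 for the proof. No symmetry is required of $W$. When $W$ is computed from $(c,D)$, the first term vanishes. For $L\ge2$, the choice $J=\lfloor\log n/(2\log L)\rfloor$ makes the second term $O(H(W)/\log n+\sqrt n)$. So, if finitely many colours cover most variables, learning order $n$ nats beyond the colours costs order $n\log n$ bits. The first term allows the inequality to be iterated when $W$ also depends on other blocks.

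### 3.2 The factorized filter

In this subsection the loss depends only on the final state $x_T$.

**Algorithm 1** (Factorized filter).

1. For each $v$, let $\pi^v$ be the law of $X^v_0$ given $Y_0^v$.
2. For $t=1,\dots,T$:
   - Replace every $\pi^v$ by $\pi^vP$.
   - For each item $(t,i,y)$ in turn, replace $\pi^{i_1},\dots,\pi^{i_k}$ by the marginals of the probability measure proportional to $g(x^1,\dots,x^k,y)\prod_l\pi^{i_l}(dx^l)$.
3. For each $v$, return a Bayes action for $\pi^v$.

Here and below, any convention may be used if a normalizing constant vanishes.

**Theorem 2.**

*(i) Every sequence of one-pass algorithms with $o(n\log n)$ bits has risk at least $\rho_1-o(1)$.*

*(ii) The risk of Algorithm 1 converges to $\rho_1$. For every $\varepsilon>0$, a one-pass algorithm with $O_\varepsilon(n)$ bits has risk at most $\rho_1+\varepsilon+o(1)$.*

*(iii) Suppose that $\mathbb X$ is finite and the chains are stationary. Let $\rho^*(T)$ be the value of $\rho_1$ for horizon $T$ and $Y_0=X_0$. For arbitrary horizons $T_n\ge T$, every sequence of one-pass algorithms with $o(n\log n)$ bits has risk at least $\rho^*(T)-o(1)$ at time $T_n$.*

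This is proved in Appendix A.5. The theorem compares the factorized filter with other filters of limited memory, and all of them may be far from the exact filter (Section 4.2). Parts (ii) and (iii) imply that $\rho^*(T)$ is nondecreasing. Its limit is the long-run risk of the factorized filter started from the true state, and it bounds the limiting risk of any low-memory filter from below whenever $T_n\to\infty$.

### 3.3 Several passes

With several passes, an observation can be identified by its position in the stream. Messages can therefore be stored without storing scopes. The loss may now depend on the whole trajectory.

**Algorithm 2** (Belief propagation in $p$ sweeps). Each variable $v$ holds a multiset $\mathcal M^v$ of functions of a trajectory, initially empty. Its belief is $\pi^v(dx)\propto\mu(dx\mid Y_0^v)\prod_{m\in\mathcal M^v}m(x)$. On reading the item $(t,i,y)$ at stream position $f$:

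1. For each $l$, remove from $\mathcal M^{i_l}$ the message $m^{f,l}$ recorded in the previous pass, if there is one.
2. For each $l$, compute and record $m^{f,l}(x^l)=\int g(x^1_t,\dots,x^k_t,y)\prod_{j\ne l}\pi^{i_j}(dx^j)$.
3. For each $l$, insert $m^{f,l}$ into $\mathcal M^{i_l}$.

After $p$ passes, return a Bayes action for each $\pi^v$.

**Theorem 3.** *Fix $p\ge1$.*

*(i) Every sequence of $p$-pass algorithms with $o(n\log n)$ bits has risk at least $\rho_p-o(1)$.*

*(ii) The risk of Algorithm 2 converges to $\rho_p$. For every $\varepsilon>0$, a $p$-pass algorithm with $O_\varepsilon(n)$ bits has risk at most $\rho_p+\varepsilon+o(1)$.*

The proof occupies Appendices A.2–A.4. A diagonal argument gives an equivalent form of (i): for every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$, risk $\rho_p-\varepsilon$ requires at least $\kappa n\log n$ bits.

As $p\to\infty$, the trees $\mathcal T_p$ exhaust the limiting tree. By martingale convergence, $\rho_p$ decreases to the Bayes risk $\rho_\infty$ given all observations on the tree, which is the optimal risk of local algorithms. Lower bounds on the risk of local algorithms therefore extend to all algorithms with $o(n\log n)$ bits and boundedly many passes.

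## 4. Examples

### 4.1 Skill rating

Let $X^v$ be a Gaussian random walk representing the skill of player $v$. Take $k=2$, $\mathbb Y=\{\pm1\}$ and $g(x^1,x^2,y)=\alpha\,\Phi(y(x^1-x^2))$, where $\Phi$ is the normal distribution function. This is the two-player TrueSkill model without draws, under random matchmaking. By Theorem 2, keeping one distribution per player is optimal among all online rating systems with $o(\log n)$ bits per player. The statement concerns exact marginals, whereas TrueSkill makes a further Gaussian approximation.

### 4.2 Parity checks and sharpness of the memory bound

Let the hidden variables be static uniform bits, each revealed with probability $\eta>0$. Each observation gives the parity of a uniform scope. The root is either determined by $\mathcal T_p$ or conditionally uniform. It is determined exactly when it is revealed, or when all other variables of some child factor are determined by their own subtrees. We use the zero–one loss.

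In one pass, the probability $z(u)$ that a variable is determined by time $u$ satisfies

$$
1-z(u)=(1-\eta)\exp\Big(-k\alpha\int_0^uz(s)^{k-1}ds\Big),
$$

and $\rho_1=(1-z(1))/2$. Similarly $\rho_\infty=(1-z_\infty)/2$, where $z_\infty$ is the least solution in $[0,1]$ of $1-z=(1-\eta)\exp(-k\alpha z^{k-1})$.

For $k=2$ we get $z(1)=\eta e^{2\alpha}/(1-\eta+\eta e^{2\alpha})$. With $\alpha=1$ and $\eta=0.01$, the best one-pass error with $o(n\log n)$ bits is about $0.465$. With $O(n\log n)$ bits one can store the stream and attain $\rho_\infty\approx0.100$.

For $k=3$ the gap survives every fixed number of passes. If $\eta\le1/(12\alpha)$, the map $z\mapsto\eta+3\alpha z^2$ preserves $[0,2\eta]$. Hence $z_\infty\le2\eta$, and $\rho_p\ge\frac12-\eta$ for all $p$.

Now let $\alpha>2$. An assignment that is wrong on a fraction $d\ge1/\alpha$ of the variables violates a Poisson number of checks, with mean

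$$
\alpha n\big(3d-6d^2+4d^3-o(1)\big)\ge(1-o(1))n.
$$

By a union bound over the $2^n$ assignments, with high probability every solution of the stored equations has error at most $1/\alpha$. Taking $\alpha$ large shows that $o(n\log n)$ cannot be replaced by $O(n\log n)$ in Theorem 3, for any $p$.

### 4.3 Community detection

Take static labels uniform on $\{1,\dots,q\}$, $k=2$ and a single outcome. Let $g$ equal $c_{\rm in}/2$ on equal labels and $c_{\rm out}/2$ otherwise. This is the Poisson version of the sparse stochastic block model, with edges in random order.

Without side information every message is constant, so $\pi_p$ is uniform. Apply Theorem 3 with the best relabelling of the algorithm's output as the hint. With $o(n\log n)$ bits and any fixed number of passes, the expected agreement with the true partition is at most $1/q+o(1)$, whatever the constants $c_{\rm in}$ and $c_{\rm out}$.

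For two communities, weak recovery from the stored graph is possible above the Kesten–Stigum threshold (Massoulié, 2014; Mossel et al., 2018). In that regime its memory complexity with a fixed number of passes is therefore $\Theta(n\log n)$.

## 5. Conclusion

For random local observations, factorized message passing makes the best possible use of $o(n\log n)$ bits. Several questions remain.

On the algorithmic side, we do not know the optimal risk at $\kappa n\log n$ bits for fixed $\kappa$, where an algorithm can store some observations and must choose which.

On the theoretical side, the proof loses a constant factor for each block and gives no useful bound for, say, $\log n$ passes. It also tolerates $o(n)$ nats of information, so it says nothing about testing for the presence of a signal.

As for the model, we rely on exchangeability of the variables. Scopes drawn from a fixed network, or chosen by the algorithm as in adaptive matchmaking, would need a further argument.

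## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Symmetry.** Let $N_\theta$ be the number of components of shape $\theta$. Order the components of each shape uniformly at random, using fresh randomness. A *slot* is a triple $(\theta,j,l)$, where $j\le N_\theta$ and $l$ is a variable number in $\theta$. Let $\varphi(\theta,j,l)$ be variable number $l$ of the $j$th component of shape $\theta$.

Then $\varphi$ is a bijection from the slots to $V$, and it determines $c$, $D$ and $c^+$. Given $(c,D)$, it is independent of $(\xi,W)$. Hence

$$
\Delta:=I(\xi;W\mid c,D)=I(\xi;W\mid\varphi).
$$

Put $Z=\xi\circ\varphi$. Relabelling $V$ by a permutation $\sigma$ sends $(\varphi,Z)$ to $(\sigma\circ\varphi,Z)$ and preserves the law. So, given $(N_\theta)$, the bijection $\varphi$ is uniform and independent of $Z$.

Let $\Gamma$ be the group of permutations of $V$ that preserve $c^+$. Given $c^+$, the bijection $\varphi$ is uniform on $|\Gamma|$ possibilities and is still independent of $Z$. In particular,

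$$
H(\xi\mid\varphi)=H(Z\mid c^+). \tag{5}
$$

For a colour $\gamma=(\theta,l)$, write $\xi_\gamma$ for the restriction of $\xi$ to the variables of that colour. Because the components were ordered at random, $(Z(\theta,j,l))_{j\le N_\theta}$ is exchangeable given $c^+$. The law of $\xi_\gamma$ given $\varphi$ therefore depends only on $c^+$, and

$$
H(\xi_\gamma\mid\varphi,W)\ge H(\xi_\gamma\mid\varphi)-\Delta=H(\xi_\gamma\mid c^+)-\Delta. \tag{6}
$$

**Replicas.** Draw $\xi^{(1)},\dots,\xi^{(J)}$ independently from the conditional law of $\xi$ given $(\varphi,W)$. Regard them as a single labelling $\tau:V\to\{1,\dots,L\}^J$. Each $(\xi^{(j)},\varphi,W)$ has the law of $(\xi,\varphi,W)$, so

$$
J\,H(\xi\mid c^+,W)\ge H(\tau\mid c^+,W)\ge H(\tau\mid c^+)-H(W). \tag{7}
$$

Also $H(\tau\mid\varphi)\ge H(\tau\mid\varphi,W)=J\,H(\xi\mid\varphi,W)$. With (5), this gives

$$
H(\tau\mid c^+)=H(\tau\mid\varphi)+I(\tau;\varphi\mid c^+)\ge J\,H(Z\mid c^+)-J\Delta+I(\tau;\varphi\mid c^+). \tag{8}
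$$

**Counting.** Let $\Gamma_\tau$ be the stabilizer of $\tau$ in $\Gamma$. Two bijections compatible with the same $(c^+,\tau,\tau\circ\varphi)$ differ by an element of $\Gamma_\tau$. Therefore

$$
H(\varphi\mid c^+,\tau)\le H(\tau\circ\varphi\mid c^+)+\mathbb E\log|\Gamma_\tau|\le J\,H(Z\mid c^+)+\mathbb E\log|\Gamma_\tau|.
$$

Let $O_\gamma$ be the set of rearrangements of $\tau_\gamma$. We have $|\Gamma|/|\Gamma_\tau|=\prod_\gamma|O_\gamma|$ and $H(\varphi\mid c^+)=\mathbb E\log|\Gamma|$. Dropping the nonnegative terms with $\gamma\notin\mathcal C$, we obtain

$$
I(\tau;\varphi\mid c^+)\ge\sum_{\gamma\in\mathcal C}\mathbb E\log|O_\gamma|-J\,H(Z\mid c^+). \tag{9}
$$

Given $c^+$, the set $O_\gamma$ is specified by a histogram, which has at most $(n+1)^{L^J}$ possible values. Conditional independence of the replicas and (6) yield

$$
\begin{aligned}
\mathbb E\log|O_\gamma|&\ge H(\tau_\gamma\mid O_\gamma,\varphi,W)\\
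&\ge H(\tau_\gamma\mid\varphi,W)-L^J\log(n+1)\\
&\ge J\,H(\xi_\gamma\mid c^+)-J\Delta-L^J\log(n+1).
\end{aligned}\tag{10}
$$

Combine (7)–(10). The terms in $H(Z\mid c^+)$ cancel, leaving

$$
H(\xi\mid c^+,W)\ge\sum_{\gamma\in\mathcal C}H(\xi_\gamma\mid c^+)-(|\mathcal C|+1)\Delta-\frac{H(W)+|\mathcal C|L^J\log(n+1)}J.
$$

By subadditivity, the sum is at least $H(\xi\mid c^+)-\log L\cdot\mathbb E\,\#\{v:c^+(v)\notin\mathcal C\}$. This proves (4). ∎

### A.2 Comparing an algorithm with colour refinement

Fix an integer $K>k^2\alpha$ and cut $(0,T]$ into intervals of length $1/K$. Their observations form blocks $D_1,\dots,D_{KT}$. These have finite entropy and are independent given $(X,Y_0)$.

Given $X$, the probability of the list of observations in an interval does not depend on its order. The interleaving of the components of a block is therefore uniform, and can be generated from the block and independent randomness. Add this randomness to the seed of the algorithm. Since the seed is independent of $X$, $Y_0$ and the blocks, it suffices to prove the lower bound for every sequence of fixed seeds.

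The computation now consists of $R=pKT$ turns. In turn $r$ the algorithm reads block $\beta(r)$, where $\beta$ runs $p$ times through $1,\dots,KT$. Its state $M_r$ after that turn is a function of $(M_{r-1},D_{\beta(r)},Y_0)$. Put $\Pi_r=(M_1,\dots,M_r)$, so that $H(\Pi_r)=o(n\log n)$.

Alongside the algorithm, let $c_0=Y_0$, and let $c_r$ be the refinement of $c_{r-1}$ by $D_{\beta(r)}$. Then $c_r$ determines $c_0,\dots,c_{r-1}$. The joint law of $X$, the blocks and the colourings is invariant under permutations of $V$.

The first lemma deals with blocks that have been read before.

**Lemma 4.** *For every $r$ and every block $D$, we have $I(X;\Pi_r\mid c_r,D)\le I(X;\Pi_r\mid c_r)$.*

*Proof.* If $W$ is a function of $(A,C)$, then

$$
I(A;A'\mid C,W)\le I(A,W;A'\mid C)=I(A;A'\mid C).
$$

By symmetry, the same bound holds if $W$ is a function of $(A',C)$.

Let $D'$ denote all the other blocks. Each colouring is a function of the previous one and either $D$ or $D'$. Applying the bound to one colouring at a time gives

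$$
I(D;D'\mid X,c_r)\le I(D;D'\mid X,Y_0)=0.
$$

Now apply it to $M_1,\dots,M_r$ in turn, with $A=D$ and $A'=(X,D')$:

$$
I(D;X\mid c_r,\Pi_r)\le I(D;X,D'\mid c_r,\Pi_r)\le I(D;X,D'\mid c_r)=I(D;X\mid c_r).
$$

Expanding $I(X;D,\Pi_r\mid c_r)$ by the chain rule in both orders proves the lemma. ∎

The colourings can also be computed on the tree of Section 2.3.

**Lemma 5.**

*(a) At any fixed depth, the marked neighbourhoods of variables $1$ and $2$, with variable names erased, converge jointly in total variation to those of two independent copies of the tree.*

*(b) The pairs $(X^1,c_R(1))$ and $(X^2,c_R(2))$ converge jointly in total variation to independent copies of $(x^o,c_R(o))$.*

*(c) The Bayes risk for $x^o$ given $c_R(o)$ is at least $\rho_p-\varepsilon_K$, where $\varepsilon_K\to0$ as $K\to\infty$.*

*Proof.* (a) Let $\bar g$ be an upper bound on $\sum_yg$. Generate candidate pairs $(u,i)$ with intensity $\bar g\,n^{1-k}du$, independently of $(X,Y_0)$. Give a candidate the outcome $y$ with probability $g/\bar g$, and discard it with the remaining probability. This produces (1).

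Explore the candidates breadth first from variables $1$ and $2$. While at most $N$ variables have been seen, each explored variable has new candidates at rate $\bar g(1-O(N/n))$ in each position. The probability of meeting any variable twice is $O(N^2/n)$. At fixed depth the number of variables seen is tight. The candidate neighbourhoods therefore converge in total variation to independent Poisson trees with i.i.d. marks from $\mu$. By (2), thinning these trees gives the tree of Section 2.3.

(b) Put $A_R=\{o\}$. For $r=R,\dots,1$, explore the components of block $\beta(r)$ that meet $A_r$, and let $A_{r-1}$ be their set of variables. Since $k(k-1)\alpha/K<1$, all components of all blocks are almost surely finite. So is the explored subtree $\mathcal E$.

The values of $c_r$ on $A_r$ depend only on the components explored at turn $r$ and the values of $c_{r-1}$ on $A_{r-1}$. Hence $c_R(o)$ is unchanged by deleting factors outside $\mathcal E$. Moreover, $\mathcal E$ can be found from any neighbourhood whose interior contains it. Thus (b) follows from (a) by letting the depth grow.

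(c) Consider the finitely many factors that touch a variable of $\mathcal T_p$. Let $\varepsilon_K$ be the probability that two of them lie in the same block. Their times are distinct, so $\varepsilon_K\to0$.

Suppose that they lie in distinct blocks. We claim that $\mathcal E\subseteq\mathcal T_p$. Otherwise $\mathcal E$ contains an invisible factor $f_1$ touching $\mathcal T_p$, with path $f_1,\dots,f_m$ to the root. Let $r_j$ be the largest turn at which $f_j$ is explored. At every stage the explored set is connected and contains the root, so $r_1\le\dots\le r_m$. Since the blocks are distinct, each descent $u_{f_j}>u_{f_{j+1}}$ forces $r_{j+1}$ to lie in a later pass than $r_j$. There are thus at most $p-1$ descents, which contradicts the invisibility of $f_1$.

So $c_R(o)$ agrees with a function of $\mathcal T_p$ except with probability $\varepsilon_K$. As $0\le\ell\le1$, (c) follows. ∎

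**Lemma 6.** *For every $r\le R$, we have $\Delta_r:=I(X;\Pi_r\mid c_r)=o(n)$.*

*Proof.* Let $\psi$ be a measurable map from trajectories to $\{1,\dots,L\}$, with $L\ge2$, and put $\xi^v=\psi(X^v)$. Define

$$
G_{t,y}=g(X_t^1,\dots,X_t^k,y),\qquad \hat G_{t,y}=\mathbb E[G_{t,y}\mid\xi^1,\dots,\xi^k].
$$

Compare (1) with the Poisson process in which $\hat G$ replaces $G$. Its law depends only on $\xi$, so the expected relative entropy between the two processes bounds the information that the data carry about $X$ given $(\xi,Y_0)$. Since $(\Pi_r,c_r)$ is a function of the data and $Y_0$, the Poisson relative entropy formula gives

$$
I(X;\Pi_r\mid\xi,c_r)\le n\,e(\psi),\qquad e(\psi):=\sum_{t,y}\mathbb E\big[G_{t,y}\log G_{t,y}-\hat G_{t,y}\log\hat G_{t,y}\big]. \tag{11}
$$

By bounded martingale convergence, $e(\psi)\to0$ along increasing finite partitions that generate the Borel sets.

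We now use induction, starting from $\Delta_0=0$. Suppose that $\Delta_{r-1}=o(n)$, and write $D=D_{\beta(r)}$. Since $M_r$ is a function of $(\Pi_{r-1},c_{r-1},D)$, Lemma 4 gives

$$
I(\xi;\Pi_r\mid c_{r-1},D)\le I(X;\Pi_{r-1}\mid c_{r-1},D)\le\Delta_{r-1}.
$$

Apply Proposition 1 with $c=c_{r-1}$, $W=\Pi_r$, a fixed finite set $\mathcal C$, and $J=\lfloor\log n/(2\log L)\rfloor$. The first two terms in (4) are $o(n)$. Adding (11) and using Lemma 5(b), we find

$$
\limsup_n\frac{\Delta_r}n\le\log L\cdot\mathbb P\big(c_r(o)\notin\mathcal C\big)+e(\psi).
$$

Let $\mathcal C$ increase to the set of all colours, and then refine $\psi$. ∎

### A.3 Proof of Theorem 3(i)

Fix $\varepsilon>0$. Choose $\psi$ as above so that each $\ell(\cdot,a)$ varies by at most $\varepsilon$ on each of its level sets. Put $\xi^v=\psi(X^v)$, $c=c_R$ and $h=H(\psi(x^o)\mid c_R(o))$. By Lemma 5(b), $H(\xi^1\mid c(1))\to h$.

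By permutation invariance, given $c$ and the histogram of $\xi$ on each colour class, $\xi$ is uniform over the compatible arrangements. A class of size $m$ with empirical law $\nu$ has at least $(m+1)^{-L}e^{mH(\nu)}$ arrangements. By Lemma 5(b) and Chebyshev's inequality, the empirical frequency of each value of $(\xi^v,c(v))$ converges in probability to its probability on the tree. Summing over a finite set of colours and then enlarging that set, we get

$$
H(\xi\mid c)\ge nh-o(n).
$$

Let $U$ be the hint. Lemma 6 and $H(U)=o(n)$ give $H(\xi\mid c,\Pi_R,U)\ge nh-o(n)$. By subadditivity,

$$
\frac1n\sum_vI\big(\xi^v;c,\Pi_R,U\mid c(v)\big)\le H(\xi^1\mid c(1))-\frac1nH(\xi\mid c,\Pi_R,U)\le o(1).
$$

By the inequalities of Pinsker and Jensen, the conditional laws of $\xi^v$ given $(c,\Pi_R,U)$ and given $c(v)$ are at expected total variation distance $o(1)$, on average over $v$.

The actions are functions of $(c,\Pi_R,U)$. Their risk is therefore at least the Bayes risk for $X^1$ given $c(1)$, minus $2\varepsilon+o(1)$. By Lemma 5(b) and (c), this is at least $\rho_p-\varepsilon_K-2\varepsilon-o(1)$. Let $\varepsilon\to0$ and $K\to\infty$. ∎

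### A.4 Proof of Theorem 3(ii)

Run Algorithm 2 on a tree. Because of step 1, the message from a factor towards the root depends only on its own item, the side information of its children, and the current messages to those children from factors below them.

Trace the final belief of the root backwards. Its child factors last sent messages in pass $p$. A message sent by $f$ in pass $j$ uses the message of a factor $f'$ immediately below it from pass $j$ if $u_{f'}<u_f$, and from pass $j-1$ otherwise. There are no messages from pass $0$. The factors used are thus exactly the visible ones. The computation is the sum-product recursion for (3), whose normalizing constants are almost surely positive, so it returns $\pi_p$. Since $\mathcal T_p$ is finite, Lemma 5(a) shows that the risk converges to $\rho_p$.

To bound the memory, store each message as its defining expression. This consists of $(t,l,y)$ and, for each other variable in the scope, its side information and multiset of expressions. It contains no variable names, so there are finitely many expressions with at most $Q$ factors.

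Treat a message as absent if its expression has more than $Q$ factors, or if its recipient already holds $Q$ messages. Keep a position counter, and stop if the stream has more than $2\alpha Tn$ items, an event of probability $o(1)$. Each variable and each stream position now uses $O_Q(1)$ bits.

On the tree, these changes leave the root's belief unchanged whenever at most $Q$ factors touch $\mathcal T_p$. The probability of this event tends to one as $Q\to\infty$. Another application of Lemma 5(a) completes the proof. ∎

### A.5 Proof of Theorem 2

When $p=1$, Algorithm 2 removes no messages, and a message sent at time $t$ depends only on the state at time $t$. By the Markov property, the current-state marginals of its beliefs follow Algorithm 1 whenever the normalizing constants involved are positive. Parts (i) and (ii) therefore follow from Theorem 3 and its proof.

For (iii), put $s=T_n-T$ and give $X_s$ to the algorithm as side information. Given $X_s$, the original side information and the memory state at time $s$ are independent of all later states and observations. They can thus be simulated from $X_s$ and an enlarged seed. This gives a one-pass algorithm with the same memory and risk. By stationarity, it operates in the model with horizon $T$ and $Y_0=X_0$, so part (i) applies. ∎
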